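# Consistent Clearing Restarting Automata: Width $n^{2/3}$ Suffices, and the Exponent Is Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polynomial-time learner of Černo always returns a hypothesis consistent with its sample, but the instructions of that hypothesis may be as wide as the whole sample. We determine how far this width can be reduced for clearing restarting automata with contexts of unconstrained length. For every sample of total length $n$, a consistent confluent automaton of width $O(n^{2/3})$ can be computed in polynomial time. Some samples require width $\Omega(n^{2/3})$. Under ordinary nondeterministic acceptance, the exponent cannot be lowered efficiently even when a very narrow automaton exists, unless P = NP. For every $\varepsilon>0$, with the alphabet part of the input, it is NP-hard to distinguish samples that admit width 2 from samples that require width above $n^{2/3-\varepsilon}$. Over two letters the same holds with a confluent automaton of width $O(\log n)$ in place of width 2.

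**Keywords:** grammatical inference, clearing restarting automata, confluence, hardness of approximation.

## 1. Introduction

A basic task of grammatical inference is to find a simple hypothesis that agrees with given positive and negative examples. For deterministic finite automata (DFA), Gold [7] showed that minimizing the number of states is NP-hard. Pitt and Warmuth [9] proved that the optimum is hard to approximate, and Chalermsook, Laekhanukit and Nanongkai [1] raised the hardness factor to $n^{1-\varepsilon}$, where $n$ is the total length of the sample. In the worst case, therefore, little can be gained over memorizing the sample. See [6] for recent work on restricted samples.

Clearing restarting automata [4] have no states and no auxiliary symbols. They repeatedly delete a factor that appears in a prescribed context, and they accept when nothing is left. Their simplicity is measured by the *width* of their instructions. Černo [2] gave a polynomial-time learner that identifies λ-confluent context rewriting systems, including λ-confluent clearing automata, with minimal width in the limit. Before converging, it may return instructions that erase entire sample words, and so have width at least $n$. In the other direction, deciding whether a consistent clearing automaton exists is NP-hard for context length $k=0$ and fixed width $l\ge2$ [3], and for fixed $k\geq1$ and $l\ge4k+4$ [2, Theorem 4.3]. These results leave open whether a learner can always come close to the optimal width, and even whether it can always avoid linear width.

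We answer both questions for contexts of unconstrained length.

1. A consistent confluent clearing automaton of width at most $11\lceil n^{2/3}\rceil+2$ can always be computed in polynomial time (Theorem 4.1).
2. Some unary samples require width greater than $n^{2/3}/5$ (Example 5.1).
3. Over unbounded alphabets, it is NP-hard to distinguish optimal width at most 2 from optimal width above $n^{2/3-\varepsilon}$ (Theorem 5.1).
4. Over two letters, it is NP-hard to distinguish the existence of a consistent confluent automaton of width $O(\log n)$ from optimal width above $n^{2/3-\varepsilon}$ (Theorem 5.2).

Thus, unless P = NP, the best polynomial-time approximation ratio for the width has exponent exactly $2/3$.

The first two results hold under both ordinary and left-most rewriting. The last two concern ordinary rewriting, as do the hardness results of [2, 3]. They cover every λ-confluent hypothesis. They do not cover other hypotheses interpreted by left-most rewriting, which the learner of [2] may output.

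Our algorithm borrows Robson's idea [10] of recognizing a position in a word by an aperiodic factor and a residue. Robson used it to separate two words by a small DFA, and much better bounds for two words have been found since [5, 11]. We have to separate all words of a sample at once, with a device whose only memory is the place at which it has cut its input. The reductions use the technique from [2, 3] of disabling an instruction by a negative word and a positive word. To reach the exponent $2/3$, we combine it with the classical fact that $O(\sqrt l)$ integers can have all of $1,\dots,l$ among their differences.

Section 2 fixes the notation and Section 3 states the learning problem. Section 4 contains the algorithm, Section 5 the lower bounds, and Section 6 some open questions.

## 2. Theoretical Background

The empty word is $\lambda$, the reversal of $w$ is $w^R$, and logarithms are binary. A word $w$ has *period* $\pi\geq1$ if any two of its letters at distance $\pi$ are equal.

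**Definition 2.1** ([2, 4]). A length-reducing *context rewriting system* (CRS) without auxiliary symbols is a pair $M=(\Sigma,\Phi)$. Here $\Phi$ is a finite set of *instructions* $(x,z\to t,y)$ with
$$x\in\{\lambda,¢\}\Sigma^*,\qquad y\in\Sigma^*\{\lambda,\$\},\qquad z,t\in\Sigma^*,\qquad |t|<|z|.$$
Such an instruction gives the step $uzv\vdash utv$ whenever $x$ is a suffix of $¢u$ and $y$ is a prefix of $v\$$. Its *width* is $|xzty|$ and its *window* is $xzy$. The width of $M$ is the largest width of an instruction, and $L(M)=\{w: w\vdash^*\lambda\}$.

A *clearing restarting automaton* (cl-RA) is a CRS in which always $t=\lambda$. We write its instructions as $(x,z,y)$.

The system $M$ is *confluent* if any two descendants of a word have a common descendant. It is *λ-confluent* if all descendants of accepted words are accepted. Under *left-most rewriting*, only the step with the shortest $u$ is allowed, with ties broken by a fixed order on the instructions. Confluence implies λ-confluence, and a λ-confluent system accepts the same language under left-most rewriting [2, Lemma 2.3]. Unless stated otherwise, we use ordinary rewriting.

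## 3. Learning

**Definition 3.1.** A *sample* is a pair $S=(S^+,S^-)$ of disjoint finite sets of *positive* and *negative* words, with $\lambda\notin S^-$. Its *size* $n$ is the sum of the lengths of its words, and we assume $n\ge1$. A system $M$ is *consistent* with $S$ if $S^+\subseteq L(M)$ and $S^-\cap L(M)=\emptyset$. The least width of a cl-RA consistent with $S$ is denoted by $W(S)$.

Our lower bounds rest on two immediate facts. First, an instruction applies wherever its window occurs. Second, a consistent system cannot reduce a negative word to a positive one.

**Example 3.1.** Let $S^+=\{\lambda,a^n\}$ and $S^-=\emptyset$. The instruction $(\lambda,a,\lambda)$ shows that $W(S)=1$. The learner of [2], run for cl-RA with its function StrongAssumptions, considers only instructions that rewrite one positive word into another. Here it returns width at least $n$.

**Remark 3.1.** The restriction to deletions matters. If $|\Sigma|\ge2$ and $n\geq2$, a general CRS can store the states of the prefix tree of the sample on its tape. Put $m=\lceil\log n\rceil$. There are at most $n$ nonempty prefixes of sample words. So each prefix $v$ longer than $m$ can be given its own code $[v]\in\Sigma^m$ that is not itself such a prefix. At the left sentinel, rewrite $v\to[v]$ for $|v|=m+1$, and $[v]a\to[va]$. When they fill the whole tape, erase the codes of positive words and the positive words of length at most $m$. This system is consistent and has width at most $2m+2$.

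## 4. Learning Algorithm

Our automaton repeatedly cuts a prefix off its input until a short suffix remains. We choose the cuts so that different sample words leave different suffixes. Normally the automaton cuts $p$ letters at a time. At certain recognizable places, called checkpoints, it postpones the cut slightly.

Throughout this section the sample $S$ is fixed, and
$$r=\lceil n^{2/3}\rceil,\qquad h=2r+1,\qquad N=n/r.$$
Note that $N^2\le r$.

### 4.1. Checkpoints

Call a word of length $h$ *aperiodic* if it has no period $\pi\le r$. The following lemma is essentially Robson's [10].

**Lemma 4.1.**

1. *If two words of length $h$ differ exactly in their first letter, then at least one of them is aperiodic.*
2. *An aperiodic word has at most $|w|/r$ occurrences in any word $w$.*

*Proof.* Suppose that $x_0\cdots x_{2r}$ and $y_0\cdots y_{2r}$ agree outside position 0 and have periods $\pi,\pi'\le r$, respectively. Then
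$$x_0=x_\pi=y_\pi=y_{\pi+\pi'}=x_{\pi+\pi'}=x_{\pi'}=y_{\pi'}=y_0,$$
which proves (1). Two occurrences of an aperiodic word start more than $r$ positions apart, so $j$ occurrences require $|w|\ge jr$. This proves (2). □

A sample word is *long* if its length is at least $h$. There are at most $N$ long words. A *node* is a prefix, of length at least $h$, of a long word. For a node $v$, let $\operatorname{tail}(v)$ be its suffix of length $h$, and let $C(v)$ be the set of long words that have $v$ as a prefix.

**Definition 4.1.** A *checkpoint* is a node $c$ with an aperiodic tail such that no shorter node $v$ with an aperiodic tail has $C(v)=C(c)$. The *history* $H(v)$ of a node $v$ is the set of checkpoints that are proper prefixes of $v$.

Two distinct nodes with equal tails form a *critical pair* if at least one of them is a checkpoint, or if both are sample words. A critical pair $\{u,v\}$ is *flat* if $H(u)=H(v)$.

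Nodes with the same set $C$ are prefixes of a common word. Hence:

> (∗) Every node $v$ with an aperiodic tail has a prefix $c$ that is a checkpoint and satisfies $C(c)=C(v)$.

**Lemma 4.2.** *There are at most $2N$ checkpoints, and their total length is at most $2n$. There are at most $3r$ critical pairs.*

*Proof.* The sets $C(c)$ of the checkpoints are distinct and nonempty, and any two of them are nested or disjoint. Such a family of subsets of a $t$-element set has at most $2t$ members. So, for every $j$, the number of checkpoints of length at least $j$ is at most twice the number of long words of length at least $j$. Taking $j=1$ gives the first bound, and summing over $j\ge 1$ gives the second.

By Lemma 4.1(2), at most $N$ nodes have any given aperiodic tail. The number of critical pairs is therefore at most $2N\cdot N+N^2/2\le3r$. □

**Lemma 4.3.** *The two nodes of a flat pair have different lengths. The sum of these length differences over all flat pairs is at most $7r^2$.*

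*Proof.* Suppose that $\{u,v\}$ is flat and $|u|=|v|$. Let $i$ be the last position at which $u$ and $v$ differ. Their tails are equal, so $i\le|u|-h$. By Lemma 4.1(1), we may assume that the factor of $u$ at positions $i,\dots,i+h-1$ is aperiodic. Let $u'$ be the prefix of $u$ that ends with this factor. It is a node, it is shorter than $v$, and it is not a prefix of $v$.

By (∗), some checkpoint $c\in H(u)$ has $C(c)=C(u')$. Since $H(u)=H(v)$, we get $C(v)\subseteq C(c)=C(u')$. So $u'$ and $v$ are prefixes of a common word, a contradiction.

To bound the sum, we distinguish three kinds of flat pairs. Pairs of sample words contribute at most $Nn$. Pairs of checkpoints contribute at most $2N\cdot2n$, by Lemma 4.2.

Every remaining pair consists of a checkpoint $c$ and a node $v$ that is not a checkpoint. The tail of $v$ is aperiodic, so (∗) gives a checkpoint $c'\in H(v)=H(c)$ with $C(c')=C(v)$. Since $c'$ is a proper prefix of $c$ and both are checkpoints,
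$$C(c)\subsetneq C(c')=C(v).$$
It follows that $v$ is a proper prefix of $c$. For a given $c$ there are at most $|c|/r$ such nodes $v$, and each contributes at most $n$. These pairs thus contribute at most $2nN$.

The total is at most $7nN=7rN^2\le7r^2$. □

**Lemma 4.4.** *One can compute in polynomial time an integer $p$ with $3r<p\le6r$, and integer delays $d(c)\ge0$ for the checkpoints with $\sum_c d(c)\le3r$, such that the function*
$$\tau(v)=|v|-h+1-\sum_{c\in H(v)}d(c)$$
*satisfies $\tau(u)\not\equiv\tau(v)\pmod p$ for every critical pair $\{u,v\}$.*

*Proof.* A positive integer $\Delta$ has at most $\Delta/(3r)$ divisors greater than $3r$, as one sees by counting the complementary divisors. By Lemma 4.3, at most $7r/3$ of the $3r$ candidates for $p$ divide the length difference of some flat pair. Choose any other candidate. This settles the flat pairs, whatever the delays are.

Order the checkpoints arbitrarily. Assign each remaining critical pair $\{u,v\}$ to the last checkpoint in the symmetric difference of $H(u)$ and $H(v)$. Let $K_c$ be the number of pairs assigned to $c$, and choose the delays in order. When we reach $c$, each of its $K_c$ pairs forbids one residue of $d(c)$ modulo $p$. Since $K_c\le3r<p$, one of the values $0,\dots,K_c$ is allowed. Finally, $\sum_c d(c)\le\sum_cK_c\le3r$. □

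### 4.2. Constructing the Automaton

Algorithm 1 runs a clock $\theta$ along a word. By Lemma 4.4, at most one checkpoint passes the test in Step 4.

> **Algorithm 1: Scan**$(u)$
>
> 1. $\theta\leftarrow0$.
> 2. For each *round* $i=1,\dots,|u|-h+1$, perform Steps 3 and 4.
> 3. $\theta\leftarrow\theta+1$.
> 4. If the factor of length $h$ starting at position $i$ of $u$ is the tail of a checkpoint $c$ with $\tau(c)\equiv\theta\pmod p$, then $\theta\leftarrow\theta-d(c)$.

> **Algorithm 2: Narrow**$(S)$
>
> **Input:** a sample $S$. **Output:** a cl-RA consistent with $S$.
>
> 1. Compute the checkpoints, $p$ and the delays. Set $\Phi\leftarrow\emptyset$.
> 2. For each sample word $w$, set $u\leftarrow w$ and perform Steps 3 and 4.
> 3. While $|u|\ge11r+1$: let $i$ be the first round of Scan$(u)$ that ends with $\theta=p$. Write $u=zyu'$ with $|z|=i$ and $|zy|=11r+1$. Add $(¢,z,y)$ to $\Phi$ and set $u\leftarrow yu'$.
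> 4. Put $\rho(w)=u$. If $w\in S^+\setminus\{\lambda\}$, add $(¢,\rho(w),\$)$ to $\Phi$.
> 5. Return $(\Sigma,\Phi)$.

**Theorem 4.1.** *For every sample of size $n$ over any alphabet, Algorithm 2 returns in polynomial time a consistent cl-RA of width at most $11\lceil n^{2/3}\rceil+2$. Every word admits at most one step of this automaton. In particular, it is confluent, and it is also consistent under left-most rewriting.*

*Proof.* Fix a long word $w$, and let $v_i$ be its prefix of length $i+h-1$. Put $\sigma_0=0$ and
$$\sigma_i=i-\sum_{c\text{ a checkpoint and a prefix of }v_i}d(c).$$
Then $\tau(v_i)=\sigma_{i-1}+1$.

*Claim.* Let $u$ be $w$ with its first $j$ letters removed, and suppose that $p$ divides $\sigma_j$. Then in round $i$ of Scan$(u)$ we have $\theta\equiv\tau(v_{j+i})\pmod p$ after Step 3, and $\theta=\sigma_{j+i}-\sigma_j$ after Step 4.

We use induction on $i$. After Step 3,
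$$\theta=\sigma_{j+i-1}+1-\sigma_j\equiv\tau(v_{j+i})\pmod p.$$
The factor examined in Step 4 is $\operatorname{tail}(v_{j+i})$. Any checkpoint $c\ne v_{j+i}$ with this tail forms a critical pair with $v_{j+i}$, so it fails the test. Thus a delay is subtracted exactly when $v_{j+i}$ is a checkpoint, and it is the delay of that checkpoint. This proves the claim.

*The cuts are well defined.* Initially $j=0$, so the claim applies. The clock rises by at most one per round, and after round $i$ it is at least $i-3r$. Hence, if $|u|\ge11r+1=9r+h$, some round $i\le9r$ ends with $\theta=p$. The first such round depends only on the first $11r+1$ letters of $u$. After the cut, at least $h$ letters remain and $p$ divides $\sigma_{j+i}$, so the claim applies again. Consequently $h\le|\rho(w)|\le11r$ for every long word $w$. The other sample words have $\rho(w)=w$ and are shorter than $h$.

*The map $\rho$ is injective.* Suppose that distinct long words $w,w'$ have $\rho(w)=\rho(w')$. Their tails are equal, so they form a critical pair. By the claim, the value of $\theta$ after Step 3 of the last round of Scan$(\rho(w))$ is congruent both to $\tau(w)$ and to $\tau(w')$. This contradicts Lemma 4.4.

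*Consistency.* The instructions $(¢,z,y)$ apply only to words of length at least $11r+1$, and $zy$ determines $z$. The instructions with both sentinels apply only to shorter words. So every word admits at most one step. A sample word $w$ reduces to $\rho(w)$, and by injectivity it is accepted exactly when it is positive.

All widths are at most $11r+2$, and every stage of the algorithm takes polynomial time. □

**Remark 4.1.** For cl-RA with unspecified context length, the learner of [2, Algorithm 5] can stop its search at width $11r+2$ and fall back on Algorithm 2. Its worst-case width then drops from linear to $O(n^{2/3})$. Identification in the limit is unaffected, because the cap exceeds the width of the target on all sufficiently large samples.

## 5. Lower Bounds

Let $s$ be a positive integer and $l=s^2$. For $Q\ge1$ define
$$B_Q=\{Q(2l-i):0\le i<s\},$$
$$A_Q=\{2Ql\}\cup\{Q(2l+js)+t:\ 0\le j<2s,\ 1\le t\le Q\}.$$
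Together these sets have at most $4Qs$ elements, all between $l$ and $4Ql$.

**Lemma 5.1.** *Every integer $\Delta$ with $0\le\Delta\le2l$ equals $\alpha-\beta$ for some $\alpha\in A_Q$ and $\beta\in B_Q$. If $\Delta\ge1$, then $\alpha>2Ql\ge\beta$.*

*Proof.* For $\Delta=0$ take $\alpha=\beta=2Ql$. Otherwise write $\Delta=Q(js+i)+t$ with $i,j,t$ in the ranges above. □

**Example 5.1.** Let
$$S^+=\{a^\beta:\beta\in B_1\},\qquad S^-=\{a^\alpha:\alpha\in A_1,\ \alpha>2l\}.$$
This sample has size $n\le10s^3$. Suppose that a consistent cl-RA has width at most $l$. Some instruction shortens $a^{2l}$ by $d$ letters, where $1\le d\le l$. Its window cannot contain both sentinels, so it applies to every $a^q$ with $q\ge2l$. By Lemma 5.1 it reduces a negative word to a positive one, which is impossible. Hence
$$W(S)>s^2>n^{2/3}/5.$$

The bound also holds under left-most rewriting. On $a^q$ with $q\ge2l$, every applicable instruction without the right sentinel can act further left than every instruction with it. The order within each of these two groups does not depend on $q$. So the same instruction is selected for all $q\ge2l$, and the argument above applies to it.

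Together with Theorem 4.1, this shows that the maximum of $W(S)$ over samples of size at most $n$ is $\Theta(n^{2/3})$.

We now turn to samples for which a narrow automaton may exist. Fix $0<\varepsilon<2/3$. Both reductions start from a 3-CNF formula $\psi$ with $f$ variables and clauses in total, where we may assume that $f$ is large. Literals are denoted by $\xi$, and $\bar\xi$ is the negation of $\xi$. We take $s=f^{\lceil2/\varepsilon\rceil}$. Both samples will have size $n\le f^5s^3$, so
$$n^{2/3-\varepsilon}\le f^{10/3}s^{2-3\varepsilon}\le l. \tag{1}$$
It will therefore suffice to show that a consistent cl-RA of width at most $l$ yields a satisfying assignment.

We use the following observation repeatedly.

> (†) Let $w=\nu a^{q_0}\mu_1a^{q_1}\cdots\mu_ja^{q_j}\nu'$ with all $q_i\ge l$. Every window of length at most $l$ in $¢w\$$ is a factor of $¢\nu a^l$, of some $a^l\mu_ia^l$, or of $a^l\nu'\$$.

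Indeed, such a window cannot extend beyond a run $a^{q_i}$ on both sides.

### 5.1. Targets of Width Two

**Theorem 5.1.** *For every $0<\varepsilon<2/3$, with the alphabet part of the input, it is NP-hard to distinguish samples with $W(S)\le2$ from samples with $W(S)>n^{2/3-\varepsilon}$.*

*Proof.* The alphabet consists of $a,c,e,g,\triangleright,\triangleleft$ and letters $x_\xi,y_\xi$ for all literals $\xi$. Put $D=a^{9l}$. Below, $\alpha$ ranges over $A_1$, $\beta$ over $B_1$, and $q$ over $A_1\cup B_1$. The sample consists of four kinds of words.

- **Choice words.** For every clause $\xi_1\vee\xi_2\vee\xi_3$ and every variable $\xi$, the words
$$D\,{\triangleright}x_{\xi_1}\,D\,{\triangleright}x_{\xi_2}\,D\,{\triangleright}x_{\xi_3}\,D\,ge\qquad\text{and}\qquad eg\,D\,y_\xi{\triangleleft}\,D\,y_{\bar\xi}{\triangleleft}\,D$$
are positive.
- **Conflict words.** For every literal $\xi$, the words $c^la^l\,{\triangleright}x_\xi\,a^\alpha\,y_{\bar\xi}{\triangleleft}\,a^lc^l$ are negative. The words $c^la^l\,{\triangleright}\,a^\beta\,{\triangleleft}\,a^lc^l$ are positive.
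- **Guard words.** The words $a^\alpha ge$ and $ega^\alpha$ are negative. The words $a^\beta e$ and $ea^\beta$ are positive.
- **Counting words.** Let $\mathcal G$ consist of all words ${\triangleright}x_\xi,\ x_\xi,\ y_\xi{\triangleleft},\ y_\xi$, and let $\mathcal E=\{ge,g,\lambda\}$. For $\mu\in\mathcal G$ and $\nu\in\mathcal E$, the words
$$c^{3l}a^q\mu a^l,\qquad c^{3l}a^l\mu a^q,\qquad c^{2l}a^q\nu,\qquad \nu^Ra^qc^{2l}$$
are positive if $q\le2l$ and negative otherwise.

No word receives both labels, and the size is $O(fs^3)$.

(⇒) Suppose that $\psi$ has a satisfying assignment. Consider the following instructions of width at most 2, written as replacements of their windows. The subscript $\xi$ ranges over all literals, except in (v).

- (i) $ca\to\lambda$, $\ ac\to\lambda$, $\ c\to\lambda$, $\ e\to\lambda$.
- (ii) ${\triangleright}x_\xi\to\lambda$, $\ y_\xi{\triangleleft}\to\lambda$, $\ {\triangleright}{\triangleleft}\to\lambda$, $\ {\triangleright}g\to\lambda$, $\ g{\triangleleft}\to\lambda$.
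- (iii) ${\triangleright}a\to{\triangleright}$, $\ a{\triangleleft}\to{\triangleleft}$, $\ ea\to e$, $\ ae\to e$.
- (iv) $ax_\xi\to a$, $\ y_\xi a\to a$, $\ ¢g\to¢$, $\ g\$\to\$$.
- (v) ${\triangleright}x_\xi\to{\triangleright}$ and $y_\xi{\triangleleft}\to{\triangleleft}$, for true literals $\xi$ only.

In the choice word of a clause, apply (v) at a true literal and remove the other two literals by (ii). The exposed $\triangleright$ erases the letters $a$ on its right and cancels with $g$. Then $e$ erases the remaining letters $a$ and disappears. The choice words of variables are accepted symmetrically.

In a positive conflict word, $\triangleright$ erases $a^\beta$ and cancels with $\triangleleft$, and (i) finishes. Positive guard words are accepted by (iii) and (i). In a positive counting word, remove $\mu$ or $\nu$ by (i), (ii) and (iv), and finish by (i).

Every negative word has more letters $a$ than $c$. First consider a negative word without $e$.

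- If a computation never uses (v), then every $\triangleright$ or $\triangleleft$ stays attached to its literal until both are removed. So (iii) never applies, each $a$ costs one $c$, and the computation does not accept.
- Rule (v) can be used at most once, since $\xi$ and $\bar\xi$ are not both true. If it is used, it exposes a $\triangleright$ or $\triangleleft$ that never obtains a partner for (ii), and that letter remains forever.

In a negative word with $e$, the letter $g$ separates $e$ from the letters $a$. It can be removed only at a sentinel, that is, only after $e$ or all letters $a$ are gone. Again each $a$ costs one $c$, so the word is rejected. Thus $W(S)\le2$.

(⇐) Let $M$ be a consistent cl-RA of width at most $l$. Call a word *dormant* if it has the form in (†) with $\mu_i\in\mathcal G$ and $\nu^R,\nu'\in\mathcal E$. The choice words are dormant, and $\lambda$ is not.

No step from a dormant word deletes only letters $a$. Suppose that one deleted $a^d$. By (†), its window also occurs in counting words, with the deleted letters inside the run $a^q$. Choose $\alpha-\beta=d$ by Lemma 5.1. The instruction then reduces the negative counting word with $q=\alpha$ to the positive one with $q=\beta$, which is impossible.

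Follow an accepting computation on a choice word up to the first step whose result is not dormant. Each of these steps deletes one or more of the at most eight letters other than $a$, together with fewer than $l$ letters $a$. So all runs still have length at least $l$ after the last of these steps. That step must therefore make one of the changes
$${\triangleright}x_\xi\to{\triangleright},\qquad y_\xi{\triangleleft}\to{\triangleleft},\qquad ge\to e,\qquad eg\to e,$$
while also deleting $d<l$ adjacent letters $a$, possibly with $d=0$. The last two changes are excluded by the guard words with $\alpha-\beta=d$.

Call $x_\xi$ *active* if some instruction with window inside $a^l{\triangleright}x_\xi a^l$ rewrites this word into $a^l{\triangleright}a^{l-d}$ for some $0\le d<l$. Define active letters $y_\xi$ symmetrically. We have shown that every choice word contains an active letter.

For each variable, choose one of its two literals $\xi$ with $y_\xi$ active, and make that literal true. Every clause has a literal $\xi$ with $x_\xi$ active. If $\xi$ were false, then $y_{\bar\xi}$ would be active as well. Let $d$ and $d'$ be the numbers of letters $a$ deleted by the two instructions, and choose $\alpha-\beta=d+d'$. Since $\beta\ge l$, the instructions can be applied in succession to the corresponding negative conflict word, and they produce a positive one. This is impossible, so $\psi$ is satisfied.

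By (1), an unsatisfiable formula gives $W(S)>n^{2/3-\varepsilon}$. □

### 5.2. Confluent Targets over Two Letters

The automaton in the preceding proof uses many letters, and it is not λ-confluent. We now remove both features at the cost of logarithmic width. Counting is replaced by tests modulo small primes. A wide instruction can pass several such tests at once, so we use many copies of each literal, with different primes.

**Theorem 5.2.** *There is an absolute constant $C$ such that, for every $0<\varepsilon<2/3$, it is NP-hard to distinguish the following samples over $\{a,b\}$:*

1. *samples consistent with a confluent cl-RA of width at most $C\log n$;*
2. *samples with $W(S)>n^{2/3-\varepsilon}$.*

*Proof.* Put
$$T=\lceil\log l\rceil,\qquad \omega=\lfloor\log l/\log T\rfloor,\qquad \kappa=12\omega+1.$$
Let $\mathcal P=\{P_1,\dots,P_\kappa,R_1,\dots,R_\kappa\}$ consist of the first $2\kappa$ primes greater than $T$. Since $\kappa=O(T/\log T)$, Chebyshev's bounds give $\max\mathcal P=O(T)$. A positive integer $d\le l$ is divisible by at most $\omega$ members of $\mathcal P$.

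We use *markers* $x_{\xi,i}$ and $y_{\xi,i}$ for all literals $\xi$ and $1\le i\le\kappa$, and markers $z_P$ for $P\in\mathcal P\cup\{1\}$. There are at most $f^2$ of them, so we can take them to be distinct words in $b\{ab,bb\}^{\lceil2\log f\rceil}$. They have a common length $m\le4\log f+3$, begin and end with $b$, and do not contain $aa$. A *fragment* is any word shorter than $m$ that begins and ends with $b$. There are at most $8f^4$ fragments.

For $Q>1$, the *test $ua^qv$ modulo $Q$* consists of the positive words $ua^qv$ with $q\in B_Q$, and the negative words $ua^qv$ with $q\in A_Q$ coprime to $Q$. Lemma 5.1 gives:

> (‡) If $1\le\Delta\le2l$ is coprime to $Q$, then the test contains a negative word $ua^\alpha v$ and a positive word $ua^\beta v$ with $\alpha-\beta=\Delta$.

Put $D=a^{(3m+1)l}$. The sample consists of the following words.

- **Choice words.** For every $i\le\kappa$, every clause $\xi_1\vee\xi_2\vee\xi_3$ and every variable $\xi$, the words
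$$D\,x_{\xi_1,i}\,D\,x_{\xi_2,i}\,D\,x_{\xi_3,i}\,D\qquad\text{and}\qquad D\,y_{\xi,i}\,D\,y_{\bar\xi,i}\,D$$
are positive.
- **Conflict tests.** For every literal $\xi$ and all $i,j\le\kappa$, we include the test
$$z_1a^l\,x_{\xi,i}\,a^q\,y_{\bar\xi,j}\,a^lz_1\qquad\text{modulo }P_iR_j.$$
- **Blocking tests.** For every $P\in\mathcal P$, we include the following tests modulo $P$:
  - $z_Pa^q$ and $a^qz_P$;
  - $z_Pa^q\mu a^lz_1$, for every $x$-marker or fragment $\mu$;
  - $z_1a^l\mu a^qz_P$, for every $y$-marker or fragment $\mu$.

No word receives both labels. There are $O(f^4\kappa^2)$ tests, and each has size $O(T^4s^3)$. As $T,\kappa,m=O(\log f)$ for fixed $\varepsilon$, we have $n\le f^5s^3$ for large $f$.

(⇒) Suppose that $\psi$ has a satisfying assignment. In any word over $\{a,b\}$, call a maximal run of at least two letters $a$ a *gap*. The gaps divide the rest of the word into *blocks*.

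Some blocks have *strides*. The marker $z_P$ has left and right stride $P$. If $\xi$ is true, then $x_{\xi,i}$ has right stride $P_i$, and $y_{\xi,j}$ has left stride $R_j$. No other strides are defined. The strides of a gap are the right stride of the block on its left and the left stride of the block on its right, when these are defined.

A gap is *short* if its length is at most $1+\max\mathcal P$. It is *homogeneous* if each of its two sides is an $x$-marker or a sentinel, or if each of its two sides is a $y$-marker or a sentinel.

Let $M_0$ delete $d$ letters from a gap, provided that at least two letters remain, in the following cases:

- (a) $d$ is a stride of the gap;
- (b) $d=1$, and the gap is short and has two different strides;
- (c) $d=1$, and a neighbouring gap is short and homogeneous.

A marker is recognized as a whole block by seeing $aa$ or a sentinel on each side of it. So these deletions are realized by finitely many instructions of width $O(m+T)$.

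We show that $M_0$ is confluent. Blocks never change and short gaps stay short, so conditions (a)–(c) persist once they hold. Hence steps in different gaps commute. Consider two steps that delete different numbers of letters from the same gap. If one of them deletes a single letter, then in both results the gap can be reduced to length 2. Otherwise the gap has two different strides. In both results, (a) then makes it short and (b) reduces it to length 2. Thus $M_0$ is locally confluent. It is also terminating, so it is confluent by Newman's lemma [8].

Write $\hat w$ for the normal form of $w$ under $M_0$. Let $M$ be $M_0$ together with the instructions $(¢,\hat w,\$)$ for all positive words $w$. The new instructions apply only to normal forms of $M_0$, so $M$ is confluent. It remains to examine the normal forms of the sample words.

In a choice word all gaps are homogeneous, and a true literal gives one of them a stride. That gap becomes short by (a), and then all the others become short by (c).

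In a word of a test, no gap is homogeneous. The gaps inside a fragment have no stride and never change. The displayed gaps $a^l$ have stride 1 and shrink to length 2. The gap $a^q$ has exactly one stride $\pi$, which is a prime divisor of the modulus. For conflict tests this holds because exactly one of $\xi,\bar\xi$ is true. So this gap becomes short and keeps its length modulo $\pi$.

The normal form of a test word therefore determines its test and the residue of $q$ modulo $\pi$. This residue is zero for positive words and nonzero for negative words. Normal forms of choice words contain no block $z_P$, so they differ from those of test words. Hence $M$ is consistent. All these normal forms have length $O(m+T)$, so $M$ has width $O(m+T)=O(\log n)$, with an absolute constant.

(⇐) Let $M$ be a consistent cl-RA of width at most $l$. Follow an accepting computation on a choice word. We view the current word as
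$$a^{q_0}\mu_1a^{q_1}\cdots\mu_ja^{q_j},$$
where all $q_i\ge l$ and each $\mu_i$ is a marker of the choice word or a fragment.

Suppose that a step deletes a letter of some $\mu_i$. It touches no other $\mu_{i'}$, and it removes fewer than $l$ letters from the runs. After any leading or trailing letters $a$ are absorbed into the runs, what remains of $\mu_i$ is a fragment or is empty. There can be at most $3m$ such steps, so by the choice of $D$ they preserve the displayed form. Since $\lambda$ is not of this form, some step must delete a factor $a^d$, with $1\le d\le l$, from one of the runs. Consider the first such step.

By (†), its window is a factor of $¢a^l$, of $a^l\$$, or of some $a^l\mu_ia^l$. Choose $P\in\mathcal P$ that does not divide $d$. By (‡), the instruction reduces a negative word of a blocking test modulo $P$ to a positive word, except in two cases:

- $\mu_i$ is an $x$-marker and the deletion is on its right;
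- $\mu_i$ is a $y$-marker and the deletion is on its left.

So one of these cases occurs. Call a marker $\mu$ *active* if $M$ has such an instruction with window inside $a^l\mu a^l$, and fix the number $d(\mu)$ of letters deleted by one such instruction. We have shown that every choice word contains an active marker.

Let $x_{\xi,i}$ and $y_{\bar\xi,j}$ both be active, with deletion lengths $d$ and $d'$. We claim that
$$R_j\mid d\qquad\text{or}\qquad P_i\mid d'. \tag{2}$$
Suppose that neither holds. If $P_i\nmid d$, then $d$ is coprime to $P_iR_j$. If $R_j\nmid d'$, then $d'$ is coprime to $P_iR_j$. Otherwise $P_i\mid d$ and $R_j\mid d'$, and then $d+d'$ is coprime to $P_iR_j$. In each case, (‡) shows that one or both instructions reduce a negative word of the conflict test to a positive word. The run $a^q$ keeps length at least $l$ throughout, so the instructions do apply. This contradiction proves (2).

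For each variable, one of its two literals has at least $\kappa/2$ active $y$-markers. Choose such a literal and make it true. In each clause, some literal $\xi$ has at least $\kappa/3$ active $x$-markers. If $\xi$ were false, then at least $\kappa^2/6$ pairs $(i,j)$ would satisfy (2). But each deletion length is divisible by at most $\omega$ primes of $\mathcal P$, so at most $2\kappa\omega$ pairs satisfy (2). This would give $\kappa\le12\omega$, a contradiction. Hence $\psi$ is satisfied, and (1) completes the proof. □

**Corollary 5.1.** *The minimum width of a consistent cl-RA, with unconstrained contexts and ordinary rewriting, can be approximated in polynomial time within a factor $O(n^{2/3})$. Unless P = NP, it cannot be approximated in polynomial time within $n^{2/3-\varepsilon}$ for any $0<\varepsilon<2/3$, even over two letters.*

*Proof.* If $S^+\subseteq\{\lambda\}$, the automaton with no instructions is optimal. Otherwise $W(S)\ge1$, and Theorem 4.1 gives the upper bound. For the lower bound, apply Theorem 5.2 with $\varepsilon/2$, and note that $C\log n\cdot n^{2/3-\varepsilon}<n^{2/3-\varepsilon/2}$ for large $n$. □

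## 6. Conclusions

With unconstrained contexts, the linear worst-case width of the learner in [2] can be reduced to $O(n^{2/3})$ for clearing automata, and this order is optimal. Now consider any polynomial-time learner that always returns a clearing automaton consistent under ordinary rewriting. Unless P = NP, it cannot guarantee a smaller exponent even on binary samples that come from a confluent target of logarithmic width.

Three questions remain. Does the hardness persist for hypotheses interpreted by left-most rewriting? Does it persist for subword-clearing hypotheses? Over unbounded alphabets, can the narrow automaton be both confluent and of constant width without lowering the exponent?
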